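# How many components should the two stage ℓ₁ method release?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two stage ℓ₁ method solves basis pursuit, removes the penalty from the ρm largest components of the solution, and solves again. We determine which ρ work for Gaussian m×n matrices and signals with s i.i.d. nonzero entries (atomless law, finite mean), when s→∞, s/n→0 and m ∼ 2μs log(n/s). Basis pursuit has its threshold at μ=1. For μ<1, the successful values of ρm/s form, up to endpoints, an explicit bounded interval, possibly empty. For fixed ρ, such as 1/4, no fixed number of stages improves the threshold. With a suitable ρ of order 1/log(n/s), two stages lower it to an explicit μ\*∈(1/2,1), about 0.59 for Gaussian entries. No single reweighting that gives a common positive weight to the zeros of the first solution does better.

## I. INTRODUCTION

In compressed sensing one reconstructs a vector $x\in\mathbb R^n$ with $s$ nonzero entries from $y=Ax\in\mathbb R^m$. The standard decoder is basis pursuit,
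$$x^{(0)}=\operatorname{argmin}\|z\|_1\quad\text{s.t.}\quad Az=y .$$
We work throughout in the following model.

**Model.** The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$. The support $S$ of $x$ is fixed. The entries $x_i$, $i\in S$, are i.i.d. and independent of $A$, and their modulus $\xi$ has an atomless law with finite mean. This law and the constant $\mu>0$ are fixed, while
$$s\to\infty,\qquad L=\log(n/s)\to\infty,\qquad m\sim 2\mu sL .$$
"With high probability" (w.h.p.) means with probability tending to one.

**Lemma I.1** [3] *If $\mu>1$, then $x^{(0)}=x$ w.h.p.*

The constant is sharp (see [4] and Lemma III.3). A second stage is therefore of interest when $\mu<1$.

### A. Reweighting and partial knowledge of the support

Reweighted ℓ₁ minimization [5], the Alternating ℓ₁ algorithm [2] and iterative support detection [6] all lower the penalty on the large components of the current solution. Khajehnejad, Xu, Avestimehr and Hassibi [7] obtain a strict gain for a two step scheme when $s,m,n$ are proportional, but do not locate the new threshold.

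Exact asymptotics in the proportional regime are known for several other multi-step procedures: reweighted least squares with fresh samples [10], strongly convex updates [11], iterated risk minimization [12], and iterated linear programs for the perceptron [13].

When the unpenalized set $T$ is given in advance, the problem is well understood [8], [9]. If $T$ is independent of $A$, projecting out its columns leaves a Gaussian problem with $m-|T|$ rows. A wrong index in $T$ then costs one measurement, while a missed support index costs about $2L$. This suggests taking $T$ large.

### B. The choice of ρ

Chrétien [1] takes for $T$ the $\rho m$ largest components of $x^{(0)}$. He experiments with $\rho=1/4$ and reports that two steps usually suffice for convergence. His guarantee assumes that the first step has found enough of the support. We ask which values of $\rho$ actually lead to recovery beyond the reach of basis pursuit.

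For $\mu<1$, let $\theta>0$ be the unique root of the first equation below, and put
$$\mathbb E\min(\xi^2/\theta^2,1)=\mu,\qquad p=\mathbb P(\xi>\theta),\qquad q=\frac{\mathbb E[\xi\,1_{\xi\le\theta}]}{\mu\theta}>0. \tag{1}$$
Basis pursuit detects a fraction $p$ of the support. Theorem III.1 shows that, if $\rho m/s\to\tau$, the sharp condition for the second stage to succeed is
$$1-\min(\tau,p)+q^2(\tau-p)_+<\mu. \tag{2}$$
Multiplying by $2sL$, we see that **a wrong index chosen by basis pursuit costs $2q^2\log(n/s)$ measurements, rather than one**. These columns were selected because they point towards the part of the signal that was missed. Once released, they absorb that part.

As a result, a fixed $\rho$ never improves the threshold, even after any fixed number of further steps (Theorem III.2). The best $\rho$ is of order $1/L$ (Corollary III.1). We also give a scalar recursion for the later steps when $\rho m$ is of order $s$ (Theorem III.3), and the threshold of the Alternating ℓ₁ algorithm (Corollary III.2).

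The proofs combine Gaussian conditioning [15] with Gordon's inequality [14], as is also done in [11]. Lemma III.1.iii is a version of Gluskin's bound [16], known in compressed sensing as the ℓ₁ quotient property [17]. The description of basis pursuit by soft thresholding is familiar from [18].

## II. THE TWO STAGE ℓ₁ METHOD AND ITS ITERATES

We write $t=\rho m$ for the number of released components and allow it to depend on $n$.

> **Algorithm 1.** Input: an integer $t<m$.
>
> Step 0: compute $x^{(0)}$.
>
> Step $l\ge1$: let $T_l$ index the $t$ largest components of $x^{(l-1)}$ in modulus, ties going to the smaller index. Compute $x^{(l)}=\operatorname{argmin}\|z_{T_l^c}\|_1$ s.t. $Az=y$.

The method of [1] stops at Step 1. We denote the columns of $A$ by $A_j$. A feasible $z$ minimizes $\|z_{T^c}\|_1$ if and only if it has a *dual vector* $\nu$, meaning that
$$\|A^\top\nu\|_\infty\le1,\qquad A_T^\top\nu=0,\qquad \langle A_j,\nu\rangle=\operatorname{sgn}z_j\ \text{ on }\operatorname{supp}z\setminus T .$$
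The optimal value is then $\langle\nu,y\rangle$.

**Lemma II.1** *For large $n$, the following hold almost surely. For every right-hand side and every $|T|<m$, the minimizer is unique and has at most $m$ nonzero entries. Every solution $z\neq x$ of $Az=y$ has at least $m$ nonzero entries.*

**Proof.** Almost surely, any $m$ columns are independent, and for $|Z|>m$ the row space of $A_Z$ contains no nonzero vector with entries in $\{0,\pm1\}$. The dual vector therefore shows that $|T\cup\operatorname{supp}z|\le m$ for each minimizer $z$. Two minimizers cannot have opposite signs outside $T$. Applying the bound to their midpoint shows that they coincide.

Now let $Az=y$, with $Z=\operatorname{supp}z$ of size less than $m$. If $S\subset Z$, then $z=x$. If $S\not\subset Z$, then $y$ has a density given $A_Z$, and almost surely lies outside its range. □

In particular, $T_l\subset\operatorname{supp}x^{(l-1)}$ as long as $x^{(l-1)}\ne x$.

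## III. MAIN RESULTS

From now on $\mu<1$, unless stated otherwise. The norm $\|\cdot\|$ is Euclidean, and clip is the coordinatewise projection onto $[-1,1]$. The symbol $o(1)$ denotes a quantity tending to zero in probability, uniformly over the vectors and sets quantified in the statement. A vector is $o(\sqrt s)$ if its norm is. Since $\mathbb E\xi<\infty$, any $o(s)$ entries of $x$ have ℓ₁ norm $o(s)$.

Let $S_+=\{i:|x_i|>\theta\}$ and $S_-=S\setminus S_+$. Set
$$R=\sqrt{m/(2L)},\qquad c=\operatorname{clip}(x/\theta),\qquad e=Ac/\|Ac\| .$$
Then $R^2\sim\mu s$, and $\|c\|=(1+o(1))R$ by (1). Let $P$ and $\Pi$ be the orthogonal projections onto $c^\perp$ and $e^\perp$. Finally, define
$$d_j=\begin{cases}c_j,&j\in S,\\ \operatorname{clip}(R\langle A_j,e\rangle),&j\notin S,\end{cases}\qquad N(h)=\sum_{j\notin S}\sqrt{1-d_j^2}\,|h_j| .$$

The first lemma holds for all vectors at once. This is what will allow $T$ to depend on $A$.

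**Lemma III.1**

*i. We have $RA^\top e=d+o(\sqrt s)$.*

*ii. For all $h\in\mathbb R^n$, $\ \big|\,\|\Pi Ah\|-\|Ph\|\,\big|\le N(h)/R+o(1)\|h\|$.*

*iii. Every $\nu$ such that $|\langle A_j,\nu\rangle|\le1$ for all but at most $m$ indices satisfies $\|\nu\|\le(1+o(1))R$.*

**Proof.** Condition on $x$ and $Ac$. The matrix $AP$ is still Gaussian on $c^\perp$, so we may write
$$RA^\top e=(1+o(1))c+P\zeta,\qquad \|\Pi Ah\|=\|GPh\|/\sqrt m .$$
Here $\zeta$ has i.i.d. $\mathcal N(0,1/(2L))$ entries, and $G$ is an independent standard Gaussian $(m-1)\times n$ matrix. Outside $S$ we have $d_j=\operatorname{clip}(\zeta_j)$.

Let $\zeta'$ be an independent copy of $\zeta$. Define $\varepsilon_j\geq 0$ by $\varepsilon_j^2=\zeta_j^2+\zeta_j'^2$ on $S$ and $\varepsilon_j^2=(\zeta_j^2+\zeta_j'^2-1)_+$ outside $S$. Since $\zeta_j^2+\zeta_j'^2$ is exponential with mean $1/L$,
$$\mathbb E\|\varepsilon\|^2\le (s+ne^{-L})/L=2s/L .$$
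Part i follows, because $\|(P\zeta)_S\|\le\|\varepsilon_S\|$ and $|\zeta_j-d_j|\le\varepsilon_j$ outside $S$.

For ii we use Gordon's theorem [14] with Gaussian concentration. If $K$ is a closed subset of the unit sphere, with Gaussian width $w(K)=\mathbb E\max_{h\in K}\langle\sqrt{2L}\,\zeta',h\rangle$, then
$$\mathbb P\Big(\max_{h\in K}\big|\|Gh\|-\mathbb E\|Gh\|\big|>w(K)+r\Big)\le2e^{-r^2/2}.$$
Condition also on $\zeta$, and take $K_\beta=\{h\perp c:\|h\|=1,\ N(h)\le\beta R\}$. Outside $S$ we have $|\zeta_j'|\le\sqrt{1-d_j^2}+\varepsilon_j$. Hence $\langle\zeta',h\rangle\le N(h)+\|\varepsilon\|\|h\|$, and
$$w(K_\beta)\le\sqrt m\,(\beta+o(1))$$
uniformly in $\beta$.

Fix $\gamma>0$. Apply the inequality with $r=\gamma\sqrt m$ to all multiples $\beta\le\sqrt n+\gamma$ of $\gamma$. The union bound succeeds since $m\gg\log n$. Now $N(Ph)=N(h)$, and $\mathbb E\|Gh\|\sim\sqrt m$ on the unit sphere. We obtain ii with an additional error $2\gamma\|h\|$, and $\gamma$ is arbitrary.

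Parts i and ii imply that, for each fixed $k$, w.h.p.
$$\|Ah\|\le C_k\|h\|\ \text{ if }\|h\|_0\le ks,\qquad \|Ah\|=(1+o(1))\|h\|\ \text{ if }\operatorname{supp}h\subset S. \tag{3}$$

For iii it suffices, by scaling, to exclude $\|\nu\|=(1+2\gamma)R$. Take a $\gamma\sqrt s/C_1$-net of this sphere, of size $e^{O(m)}$, and let $\nu'$ be the point nearest to $\nu$. By (3), $|\langle A_j,\nu-\nu'\rangle|>\gamma$ for fewer than $s$ indices. Thus $|\langle A_j,\nu'\rangle|>1+\gamma$ for at most $m+s$ indices.

For a fixed $\nu'$, this count is binomial with mean at least $se^{\gamma'L}\gg m$, where $\gamma'>0$ depends on $\gamma$. Chernoff's bound gives probability at most $\exp(-se^{\gamma'L}/8)$. A union bound over the net concludes. □

We now solve one truncated problem. Let $a\in(0,\infty]$ and $\phi\in[0,\infty)$, with $a\le\theta$ whenever $\phi>0$. A random set $T$, with wrong indices $F=T\setminus S$, is *of type $(a,\phi)$* if

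- $T\cap S$ differs from $\{i:|x_i|>a\}$ by $o(s)$ indices;
- $|F|=\phi s+o(s)$ and $\sum_{j\in F}(1-d_j^2)=o(s)$.

For $b\ge0$, put $U=\min(\xi/b,1)1_{\xi\le a}$, with $U=1_{\xi\le a}$ when $b=0$. Define
$$Q(a,b)=\mu^{-1}\mathbb E[U\min(\xi/\theta,1)],\qquad \Gamma_{a,\phi}(b)=\mathbb E U^2+\phi\,Q(a,b)^2 .$$
The function $\Gamma=\Gamma_{a,\phi}$ is continuous, nonincreasing and tends to zero. It is strictly decreasing wherever $\Gamma(b)<\Gamma(0)$.

Let $v_i=\operatorname{clip}(x_i/b)$ on $S\setminus T$, read as $\operatorname{sgn}x_i$ when $b=0$, and let $v_i=0$ elsewhere.

**Lemma III.2** *Let $T$ be of type $(a,\phi)$, and let $z$ minimize $\|z_{T^c}\|_1$ subject to $Az=y$.*

*i. If $\Gamma(0)<\mu$, then $z=x$ w.h.p.*

*ii. If $\Gamma(0)>\mu$, let $b$ solve $\Gamma(b)=\mu$, and set*
$$\kappa=Q(a,b),\qquad \frac1\lambda=\frac1b+\frac{\phi\kappa}{\mu\theta},\qquad \bar h=-\lambda\Big(v-\kappa d_F+\frac{\phi\kappa}{\mu}c\Big).$$
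*Then $z=x+\bar h+o(\sqrt s)$, and $z\ne x$ w.h.p. Moreover $\|z_{T^c}\|_1\le\langle v,x\rangle+o(s)$.*

**Proof.** Put $J=(S\cup T)^c$ and $Mh=h+R^{-2}\langle d_F,h\rangle c$. Since $d_F\perp c$, the inverse of $M$ is obtained by changing the sign of the second term. Both maps have bounded norm.

We have $PMh=Ph$. By Cauchy–Schwarz, the indices in $F$ contribute $o(R)\|h\|$ to $N(h)$. Lemma III.1 therefore gives
$$R\,\big|\langle e,Ah\rangle-\langle c/\|c\|,Mh\rangle\big|\le\sum_{j\in J}|d_j||h_j|+o(R)\|h\|,$$
$$R\,\big|\|\Pi Ah\|-\|PMh\|\big|\le\sum_{j\in J}\sqrt{1-d_j^2}\,|h_j|+o(R)\|h\| .$$
The vectors $\big(|d_j|,\sqrt{1-d_j^2}\big)$ have length one. The triangle inequality in $\mathbb R^2$ then yields
$$R\,\big|\|Ah\|-\|Mh\|\big|\le\|h_J\|_1+o(R)\|Mh\|\qquad\text{for all }h. \tag{4}$$
In particular,
$$\|h_J\|_1\ge(1-o(1))R\|Mh\|\qquad\text{for all }h\in\ker A. \tag{5}$$

Let $\bar v=v-R^{-2}\langle v,c\rangle d_F$. Direct computation gives
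$$\langle\bar v,Mh\rangle=\langle v,h\rangle,\qquad \|\bar v\|^2=(\Gamma(b)+o(1))s .$$
Consequently
$$\|(x+h)_{T^c}\|_1=\langle v,x\rangle+\Lambda(h)+\langle\bar v,Mh\rangle+\|h_J\|_1, \tag{6}$$
where $\Lambda(h)=\sum_{i\in S\setminus T}\big(|x_i+h_i|-v_i(x_i+h_i)\big)\ge0$.

*Case i.* Take $b=0$. Then $\langle v,x\rangle=\|x_{T^c}\|_1$, and $\|\bar v\|/R$ has a limit smaller than one. By (5) and (6), every nonzero $h\in\ker A$ strictly increases the objective.

*Case ii.* Now $\|\bar v\|=(1+o(1))R$ and $M\bar h=-\lambda\bar v+o(\sqrt s)$. For $i\in S\setminus T$ with $|x_i|\le a$, we have $\phi c_i=\phi x_i/\theta$, and hence
$$x_i+\bar h_i=(\lambda/b)\operatorname{sgn}(x_i)(|x_i|-b)_+ . \tag{7}$$
It follows that $\Lambda(\bar h)=o(s)$.

The vector $\bar h$ vanishes on $J$, so $\|A\bar h\|=(\lambda+o(1))R$ by (4). Also $|J^c|\le m$ w.h.p. By linear programming duality and Lemma III.1.iii, we can complete $\bar h$ to a kernel vector by adding a vector supported on $J$, of ℓ₁ norm at most $\lambda R^2+o(s)$. The completion leaves $\Lambda$ unchanged, as well as $\langle v,\bar h\rangle=-\lambda R^2+o(s)$. By (6), the optimal value is at most $\langle v,x\rangle+o(s)$.

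Let $h=z-x$. Since $\|h_J\|_1\le\|x\|_1=O(s)$, (5) shows that $\lambda'=\|Mh\|/\|\bar v\|$ is bounded. From (5) and (6),
$$\Lambda(h)+\big(\|\bar v\|\|Mh\|+\langle\bar v,Mh\rangle\big)\le o(s). \tag{8}$$
Both terms are nonnegative. The second, multiplied by $2\lambda'$, equals $\|Mh+\lambda'\bar v\|^2$. Hence $h=(\lambda'/\lambda)\bar h+o(\sqrt s)$.

Since $\Gamma(b)<\Gamma(0)$, there is $\gamma>0$ such that w.h.p. at least $\gamma s$ indices of $S\setminus T$ satisfy $\gamma\le|x_i|\le\min(a,(1-\gamma)b)$. At these indices $\bar h_i=-x_i$ and $|v_i|\le1-\gamma$. Thus
$$\Lambda(h)\ge\gamma^3s\,|1-\lambda'/\lambda|-o(s),$$
which forces $\lambda'\to\lambda$. Finally, $z\neq x$ because $\lambda>0$. □

We will sort vectors known only up to $o(\sqrt s)$. For every $\gamma>0$, such an error exceeds $\gamma$ in only $o(s)$ coordinates. Since $\xi$ is atomless, the proportion of support entries within $\gamma$ of any given level tends to zero with $\gamma$. The error therefore changes the selections below by only $o(s)$ indices, apart from the choice among tied wrong indices.

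For $\tau\ge0$, write $\alpha=\inf\{a\ge0:\mathbb P(\xi>a)\le\tau\}$.

**Lemma III.3** *We have $x^{(0)}=x-\theta c+o(\sqrt s)$, and only $o(s)$ indices of $S_-$ belong to $\operatorname{supp}x^{(0)}$. If $t/s\to\tau<\infty$, then $T_1$ is of type $(\max(\theta,\alpha),(\tau-p)_+)$.*

**Proof.** The empty set is of type $(\infty,0)$, and Lemma III.2.ii applies with $b=\lambda=\theta$. This proves the first assertion. Note that $x-\theta c$ is the soft thresholding of $x$ at level $\theta$.

Let $\nu$ be a dual vector of $x^{(0)}$, and let $h=x^{(0)}-x$. By (5),
$$\langle\nu,-Ah_S\rangle=\|h_{S^c}\|_1\ge(1-o(1))\theta R^2 .$$
By (3), $-Ah_S=\theta Re+o(\sqrt s)$. As $\|\nu\|\le(1+o(1))R$, we conclude that $\nu=Re+o(\sqrt s)$.

Lemma III.1.i and (3) now give $(A^\top\nu-d)_F=o(\sqrt s)$ for all $|F|\le ks$, with $k$ fixed. On the support of $x^{(0)}$ we have $|\langle A_j,\nu\rangle|=1$. Therefore
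$$\sum_{j\in F}(1-d_j^2)=o(s)\qquad\text{for all }F\subset\operatorname{supp}x^{(0)},\ |F|\le ks. \tag{9}$$
Taking $F=S_-\cap\operatorname{supp}x^{(0)}$ proves the second assertion, since $\xi$ has no atom at $\theta$.

If $\tau\le p$, then $T_1$ indexes the $t$ largest entries of $x$, up to $o(s)$ errors. If $\tau>p$, it contains all but $o(s)$ indices of $S_+$. It lies in $\operatorname{supp}x^{(0)}$, so it contains $o(s)$ indices of $S_-$, and (9) applies to $T_1\setminus S$. □

These lemmas give the threshold of the two stage method.

**Theorem III.1** *In the Model, let $\mu<1$ and $t/s\to\tau\in[0,\infty)$. Put*
$$\tau_+=p+\frac{\mu+p-1}{q^2}.$$
*If $1-\mu<\tau<\tau_+$, then $x^{(1)}=x$ w.h.p. If $\tau<1-\mu$ or $\tau>\tau_+$, then $x^{(1)}\ne x$ w.h.p.*

**Proof.** Since $Q(\theta,0)=q$, the value of $\Gamma(0)$ for the type of $T_1$ is the left side of (2). It is smaller than $\mu$ in the first case and larger in the second. Apply Lemma III.2. □

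The interval is nonempty exactly when $\mu+p>1$. The quantity $\mu+p$ is continuous and strictly increasing in $\mu$. It is smaller than $2\mu$ by (1), and tends to $2$ as $\mu\to1$. Hence $\mu+p=1$ has a unique root $\mu^*\in(1/2,1)$.

**Corollary III.1** *i. If $\mu^*<\mu<1$, the choice $t\sim(1-\mu^*)s$ gives $x^{(1)}=x$ w.h.p. No other limiting ratio $t/s$ does so for all such $\mu$.*

*ii. If $\mu<\mu^*$, then w.h.p. there is no weight vector $w\ge0$, equal to $1$ on the zeros of $x^{(0)}$, for which $x$ minimizes $\sum_i w_i|z_i|$ subject to $Az=y$.*

**Proof.** For $\mu>\mu^*$ we have $1-\mu<1-\mu^*\le p<\tau_+$. As $\mu\downarrow\mu^*$, both endpoints of the interval tend to $1-\mu^*$. This proves i for finite ratios. An infinite ratio is excluded by Theorem III.2 below.

For ii, optimality of $x$ gives a vector $\nu$ with $|\langle A_j,\nu\rangle|\le w_j$ for all $j$, with equality on $S$. At most $m$ weights differ from $1$, so $\|\nu\|\le(1+o(1))R$. Lemma III.3 and (3) give
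$$(1-p-o(1))s\le\|A_S^\top\nu\|^2\le(\mu+o(1))s,$$
which contradicts $\mu+p<1$. □

Part ii covers one reweighting step of [2], [5] or [7], with any tuning. We now turn to fixed $\rho$, for which $t/s\to\infty$.

**Theorem III.2** *In the Model, let $t<m$ and $t/s\to\infty$, and fix $l\ge0$. If $\mu>1$, then $x^{(l)}=x$ w.h.p. If $\mu<1$, then $x^{(l)}$ vanishes at all but $o(s)$ of the $(1-p+o(1))s$ indices of $S_-$, so $x^{(l)}\ne x$ w.h.p.*

**Proof.** For $\mu>1$, Lemma I.1 gives $x^{(0)}=x$. Then $T_1\supset S$, and every later step returns $x$. Assume $\mu<1$.

For every fixed $\phi$, the set $T_1$ contains the $\lfloor(p+\phi)s\rfloor$ largest components of $x^{(0)}$. These form a set of type $(\theta,\phi)$. For large $\phi$, Lemma III.2.ii bounds the corresponding optimal value by $(\mu\theta\kappa+o(1))s$, where $\phi\kappa^2\le\mu$.

Releasing more indices can only lower this value. Moreover, the optimal values do not increase along the algorithm. Letting $\phi\to\infty$, we obtain
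$$\|x^{(l)}_{T_{l+1}^c}\|_1\le\|x^{(l)}_{T_l^c}\|_1=o(s)\qquad(l\ge1). \tag{10}$$

We prove the following two assertions by induction on $l$.

- $(\mathrm A_l)$ All but $o(s)$ indices of $S_+$ belong to $T_1\cap\dots\cap T_l$.
- $(\mathrm B_l)$ The vectors $x^{(0)},\dots,x^{(l-1)}$ vanish at all but $o(s)$ indices of $S_-$.

For $l=1$ they follow from Lemma III.3. Assume them for some $l$.

*Large entries stay released.* Fix $i\in S$, and condition on $A$ and the other entries of $x$. Suppose that $x_i^{(0)}$ has sign $\sigma\ne0$ and that $i\in T_1\cap\dots\cap T_l$. Then $x^{(0)}-x$ is a strict local minimizer, hence the unique minimizer, of the convex function
$$\sigma h_i+\sum_{j\ne i}|x_j+h_j|,\qquad h\in\ker A .$$
This function does not involve $x_i$. The set $T_1\setminus\{i\}$ consists of the $t-1$ largest other components, and Step 1, written in terms of $h=z-x$, does not involve $x_i$ either. Repeating this argument shows that $x^{(l)}-x$ depends on $x_i$ only through $\sigma$.

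On this event, the inequality $|x_i^{(l)}|\le\gamma$ therefore confines $x_i$ to two intervals of length $2\gamma$. Their probability tends to zero with $\gamma$, uniformly in their position. By (10), only $o(s)$ components exceeding $\gamma$ lie outside $T_{l+1}$. Markov's inequality gives $(\mathrm A_{l+1})$.

*An approximate symmetry of the unused columns.* Given $x$, fix a nonempty $H\subset S_-$. Let $T^H$ be the set $T_l$ produced by running the algorithm with the same $y$, but with the columns in $H$ deleted. For $z\in\mathbb R^H$, define
$$V_H(z)=\max\big\{\langle\nu,y-A_Hz\rangle:\ A_{T^H}^\top\nu=0,\ \|A_{H^c}^\top\nu\|_\infty\le1,\ \|\nu\|\le2R\big\}.$$
We claim that, for all $H$ and all $z,z'$ with $\|z\|=\|z'\|$ and $\langle z,x_H\rangle=\langle z',x_H\rangle$,
$$|V_H(z)-V_H(z')|\le o(\sqrt s)\|z\|. \tag{11}$$

Condition on $x$, $A_{H^c}$ and $A_Hx_H$. By (3), we may assume $\|A_Hx_H\|\le2\|x_H\|$. The conditioning fixes $y$ and the constraint set, while $A_H$ remains Gaussian on $x_H^\perp$.

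For a unit vector $\omega$, let
$$D_r(\omega)=\big(V_H(r\omega)-V_H(0)\big)/r .$$
By convexity this is nondecreasing in $r$, and we extend it to $r\in[0,\infty]$ by limits. It is $2R$-Lipschitz in $A_H\omega$. Hence it deviates from its conditional mean by more than $\gamma\sqrt s$ with probability at most $2e^{-\gamma^2sL/4}$.

That mean is continuous and nondecreasing in $r$, and bounded in modulus by $6R$. Choose $O(1/\gamma)$ values of $r$, including $0$ and $\infty$, between which it increases by at most $\gamma\sqrt s$. By monotonicity, the deviation bound at these values gives the bound $2\gamma\sqrt s$ for all $r$.

Next take a union bound over a $\gamma$-net of unit vectors and over $H$. It has $e^{O(s)}$ terms, so it succeeds because $L\to\infty$. When $\|A_S\|\le2$, both $D_r$ and its mean are $6R$-Lipschitz in $\omega$. The deviation is thus $O(\gamma\sqrt s)$ for all unit vectors. Finally, the mean depends on $\omega$ only through $\langle\omega,x_H\rangle$. Since $\gamma$ is arbitrary, (11) follows.

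*Small entries stay at zero.* Let $H$ now be the set of indices of $S_-$ at which $x^{(0)},\dots,x^{(l-1)}$ all vanish. By $(\mathrm B_l)$, $\|x_H\|^2$ is of order $s$, and $\|x_H\|_\infty\le\theta$. By Lemma II.1, $T_l$ avoids $H$ and equals $T^H$.

Let $\nu$ be a dual vector of $x^{(l)}$. Put $z=x_H^{(l)}$ and $g=A_H^\top\nu$. By Lemma III.1.iii, $\nu$ is admissible in the definition of $V_H$, and it attains $V_H(z)$. From (10), $(\mathrm A_l)$ and $(\mathrm B_l)$,
$$|\langle g,x_H\rangle|\le\langle\nu,y\rangle+\|x_{S\setminus(H\cup T_l)}\|_1=o(s).$$

Decompose vectors into their components parallel and orthogonal to $x_H$. Then
$$\|g_\parallel\|_\infty=o(1),\qquad \|z_\parallel\|=O(\|z\|_1/\sqrt s).$$
If $g_\perp\ne0$, take $z'=z_\parallel-\|z_\perp\|g_\perp/\|g_\perp\|$. Since $\langle g,z\rangle=\|z\|_1$,
$$V_H(z')-V_H(z)\ge\langle g,z-z'\rangle\ge(1-o(1))\|z\|_1+\|z_\perp\|\|g_\perp\| .$$
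By (11), the left side is at most $o(\sqrt s)\|z_\perp\|+o(1)\|z\|_1$. Hence either $z=0$ or $g=o(\sqrt s)$. The same conclusion is immediate if $g_\perp=0$.

As $|g_i|=1$ wherever $z_i\ne0$, the vector $z$ has $o(s)$ nonzero entries. This proves $(\mathrm B_{l+1})$. □

When $t$ is of order $s$, later steps can expel wrong indices. The next theorem says exactly when they do.

**Theorem III.3** *In the Model, let $\mu<1$ and $t/s\to\tau\in(0,\infty)$. Start from $a_1=\max(\theta,\alpha)$, and write $\phi_l=\tau-\mathbb P(\xi>a_l)$ and $\Gamma_l=\Gamma_{a_l,\phi_l}$. As long as $\Gamma_l(0)>\mu$, define $b_l$ by $\Gamma_l(b_l)=\mu$ and set*
$$a_{l+1}=\max\Big\{\alpha,\ \min\big\{a_l,\ b_l\big(1+Q(a_l,b_l)\big)\big\}\Big\}.$$
*For each fixed $l$ reached by this recursion, w.h.p. $x^{(l)}\ne x$ if $\Gamma_l(0)>\mu$, and $x^{(l)}=x$ if $\Gamma_l(0)<\mu$.*

**Proof.** By Lemma III.2, it suffices to show that $T_l$ is of type $(a_l,\phi_l)$. Lemma III.3 covers $l=1$.

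The sequences $a_l$ and $\phi_l$ are nonincreasing, hence so is $b_l$. So too is
$$\beta_l=b_lQ(a_l,b_l)=\mu^{-1}\mathbb E\big[\min(\xi,b_l)\min(\xi/\theta,1)1_{\xi\le a_l}\big].$$
If $\phi_1>0$, then $a_1=\theta$, and $\beta_1\le a_1$ by (1). The inequality $\beta_l\le a_l$ propagates, since
$$a_{l+1}\ge\min(a_l,b_l+\beta_l)\ge\beta_l\ge\beta_{l+1}.$$

Apply Lemma III.2.ii to $T_l$, and multiply the magnitudes of $x^{(l)}$ by $b_l/\lambda$. Up to an error $o(\sqrt s)$, they are

- at least $|x_i|>a_l$ on $S\cap T_l$;
- equal to $(|x_i|-b_l)_+$ on $S\setminus T_l$, by (7);
- equal to $\beta_l$ on $T_l\setminus S$, and zero elsewhere.

If $\phi_l=0$, the selected set is unchanged up to $o(s)$ indices. Otherwise the selection first keeps $S\cap T_l$. It then takes the missed entries with $|x_i|>b_l+\beta_l$, in decreasing order. Any remaining places are filled from $T_l\setminus S$. In both cases $T_{l+1}$ is of type $(a_{l+1},\phi_{l+1})$. □

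As $\tau\to\infty$ we have $b_1\to\infty$, so $a_2=a_1$ for large $\tau$. The recursion is then stationary after the second linear program, in line with the rapid convergence reported in [1], but at a wrong solution.

The Alternating ℓ₁ algorithm [2] uses instead the sets $T_l=\{i:|x_i^{(l-1)}|\ge1/u\}$. For fixed $u$, it releases only $o(s)$ wrong indices.

**Corollary III.2** *In the Model, let $\mu<1$, fix $u>0$, and assume that $0$ belongs to the support of the law of $\xi$. Put*
$$\mu_u=\sup_{b>0}\ \mathbb E\big[\min(\xi^2/b^2,1)1_{\xi\le b+1/u}\big].$$
*If $\mu>\mu_u$, some fixed step of the Alternating ℓ₁ algorithm returns $x$ w.h.p. If $\mu<\mu_u$, every fixed step fails w.h.p.*

**Proof.** Put $b_0=\theta$. By Lemma III.2, $T_l$ is of type $(a_l,0)$ with $a_l=b_{l-1}+1/u$. As long as $\Gamma_{a_l,0}(0)>\mu$, the next level $b_l\le b_{l-1}$ solves $\Gamma_{a_l,0}(b_l)=\mu$.

If $\mu<\mu_u$, choose $b$ for which the expectation exceeds $\mu$. By induction $b_l>b$ for all $l$, and every step fails.

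If $\mu>\mu_u$, the recursion must stop. Otherwise $a_l$ converges, and
$$\mu\le\mu_u+\mathbb P(a_{l+1}<\xi\le a_l)\to\mu_u ,$$
a contradiction. If it stops with $\Gamma_{a_l,0}(0)<\mu$, Step $l$ succeeds.

In the case of equality, (8) holds with $b=0$, by comparison with $h=0$. It gives $x^{(l)}-x=-\lambda'v+o(\sqrt s)$ and $\sum_{i\in S\setminus T_l}(\lambda'-|x_i|)_+=o(s)$. The assumption on $\xi$ forces $\lambda'\to0$. Then $T_{l+1}$ is of type $(1/u,0)$, and Step $l+1$ succeeds because $\mathbb P(\xi\le1/u)\le\mu_u<\mu$. □

## IV. NUMERICAL VALUES

Take standard Gaussian nonzero entries, as in the experiments of [1]. The values below are evaluations of (1), not simulations.

| $\theta$ | $\mu$ | $p$ | $q$ | successful values of $t/s$ |
|---|---|---|---|---|
| 0.500 | 0.741 | 0.617 | 0.253 | (0.26, 6.19) |
| 0.600 | 0.692 | 0.549 | 0.317 | (0.31, 2.95) |
| 0.700 | 0.645 | 0.484 | 0.384 | (0.36, 1.36) |
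| 0.823 | 0.590 | 0.410 | 0.472 | interval closes at 0.41 |

Thus $\mu^*\approx0.590$, and at this threshold the right parameter is
$$\rho=\frac{1-\mu^*}{2\mu^*L}\approx\frac{0.348}{\log(n/s)} .$$
Asymptotically, this choice saves about 41% of the measurements, whereas every fixed $\rho$ saves a vanishing fraction.

Further steps can save much more. As $u\to\infty$, the threshold $\mu_u$ decreases to $\sup_{b>0}b^{-2}\mathbb E[\xi^21_{\xi\le b}]\approx0.214$.

All these statements require $\log(n/s)\to\infty$. They do not conflict with the good performance of $\rho=1/4$ at $n=128$ in [1]. They also leave open the endpoints in Theorem III.1 and the behaviour of Algorithm 1 when the number of steps grows with $n$.
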